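# Width and VC Dimension: A Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2026a) defines the *width* of a learning problem as the least number of open cells that cover the input space and each admit an accurate contractive predictor. The main theorem there, the *VC–width separation*, says that neither of width and VC dimension bounds the other. We prove it in a few lines on the set $\{1,\dots,N\}$, for all admissible thresholds and from the definitions alone. This replaces an argument on bouquets of circles whose hypotheses cannot be met. A second short count shows that, for risk thresholds below one, every pair of positive integers occurs as a width and a VC dimension on every infinite compact metric space. It also gives an exact error floor for the associated phase transition.

## 1. Introduction

### 1.1 Motivation: One Cell per Point

Consider a dial with $N$ settings, where setting $j$ produces output $j$. Predicting the output is easy, because the identity function does it perfectly. Suppose, however, that a predictor may be used only on a cell where it shrinks distances. The identity shrinks no distance, so every setting needs its own cell. One function suffices for prediction, yet $N$ cells are required.

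Now disconnect the dial, so that the output is always zero, and offer the learner every function on the $N$ settings. The class is as rich as possible, yet one cell suffices. These two examples are our proof of the separation theorem.

### 1.2 Relationship to existing theory

VC dimension (Vapnik and Chervonenkis, 1971) measures the capacity of a predictor class. Structural Learning Theory (Li, 2026a) adds width as a measure of how many contexts a problem needs. We take the definitions and the statement of the separation theorem from that paper. It derives the large-width half from a strict hierarchy theorem for bouquets of circles, by choosing a problem that satisfies two hypotheses. No such problem is constructed, and Remark 4 shows that none exists. For the other half it places an easy target in a rich class. We keep that idea, but do without the VC dimension of polynomials.

Li (2026b) observes that the target alone can force width above one on a topologically trivial domain. Theorem 5 is an exact form of this observation. That paper also quotes the separation from a further work by the same author, which we have not been able to consult. Our comparison is therefore with Li (2026a), the only written argument we have seen.

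Our tools are standard. Bounding a cover from below by points that cannot share a cell is the classical packing argument (Kolmogorov and Tikhomirov, 1959). The generalization bound in Section 2.2 is the usual finite-net argument (Anthony and Bartlett, 1999).

### 1.3 Contributions and Paper Structure

The main contribution is the proof of the separation theorem, Theorem 3. It is contained entirely in Appendix A.1 and uses no other result. Table 1 compares it with the earlier argument.

| | Li (2026a) | This paper |
|---|---|---|
| Input spaces | Bouquets and an interval | $\{1,\dots,N\}$ for both halves |
| Problem of large width | Postulated | $Y=X$ |
| Width computation | Strict hierarchy theorem | Cells are singletons |
| VC computation | Affine and polynomial thresholds | One function; all functions |

*Table 1: Ingredients of the two arguments.*

The remaining results are supplements. Section 2.1 states the separation and extends it to all classes containing the constants. Section 2.2 treats the phase transition. All proofs are in Appendix A.

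## 2. Foundational Layer: Width by Counting

**Notation.** The input space $(X,d_X)$ is a compact metric space. A problem $P$ is a distribution of input–label pairs, and we also write $(X,Y)$ for a random pair. The loss takes values in $[0,1]$ and is Lipschitz in the prediction. All our examples use real labels and the $1$-Lipschitz loss

$$\ell(a,y)=\min\{1,|a-y|\}.$$

For a class $\mathcal G$ of measurable real functions, $\operatorname{VC}(\mathcal G)$ is the largest size of a set shattered by the sets $\{g\ge 0\}$, $g\in\mathcal G$. Every VC dimension computed below is also the pseudo-dimension. The Lipschitz modulus of $g$ on $U$ is

$$\kappa(g,U)=\sup_{x\ne x'\in U}\frac{|g(x)-g(x')|}{d_X(x,x')},$$

which is $0$ when $U$ has at most one point. Fix $\gamma\in(0,1)$ and $\delta>0$.

**Definition 1 (Contractive set; Li, 2026a).** A measurable set $U$ of positive probability is *$(\gamma,\delta)$-contractive* if some $g\in\mathcal G$ satisfies

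$$\kappa(g,U)\le\gamma\qquad\text{and}\qquad\mathbb E[\ell(g(X),Y)\mid X\in U]\le\delta .$$

The convention for sets of probability zero affects none of our results.

**Definition 2 (Width; Li, 2026a).** The *width* $w(P;\mathcal G)$ is the least number of open $(\gamma,\delta)$-contractive sets that cover $X$.

### 2.1 Separation Results

**The VC–width separation theorem.** We state the theorem with exact values in place of divergence.

**Theorem 3 (VC–width separation).** *For every $\gamma\in(0,1)$ and $\delta>0$, the following hold.*

1. *There are a class $\mathcal G$ and problems $P_N$ such that $\operatorname{VC}(\mathcal G)=0$ and $w(P_N;\mathcal G)=N$ for all $N\ge1$.*
2. *There are classes $\mathcal G_N$ and problems $Q_N$ such that $\operatorname{VC}(\mathcal G_N)=N$ and $w(Q_N;\mathcal G_N)=1$ for all $N\ge1$.*

As in the source, the fixed class in part (1) is restricted to the input space of each problem.

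**Remark 4 (The bouquet hypotheses).** The earlier argument needs a problem on a bouquet of $w$ circles with two properties:

- Each circle has a contractive open neighborhood.
- No open set meeting two circles in neighborhoods of the basepoint is contractive.

Every open set containing the basepoint contains an arc around it in each circle. For $w\ge2$, the second property therefore contradicts the first. In fact, it leaves no contractive open set with which to cover the basepoint.

**Width that no richer class can reduce.** The proof of Theorem 3(1) uses a finite space and a single predictor. Neither feature is essential. When $\delta<1$, so that the risk condition is not vacuous, widely spaced labels force large width on any infinite space.

**Theorem 5 (Class-independent width).** *Let $\gamma,\delta\in(0,1)$ and $q=\lfloor 1/(1-\delta)\rfloor$. Let $x_1,\dots,x_N$ be distinct points of a compact metric space $X$, and put $s=\operatorname{diam}X+2$. Let $S_N$ be the uniform distribution on the pairs $(x_j,sj)$, $1\le j\le N$. Then every class $\mathcal G$ containing the constant functions satisfies*

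$$w(S_N;\mathcal G)=\lceil N/q\rceil .$$

**Corollary 6 (All pairs occur).** *Let $\gamma,\delta\in(0,1)$. On every infinite compact metric space there are classes $\mathcal H_d$ such that, for all integers $w,d\ge1$,*

$$w(S_{qw};\mathcal H_d)=w\qquad\text{and}\qquad\operatorname{VC}(\mathcal H_d)=d .$$

Taking $X=[0,1]$ puts both halves of the separation on one connected space. Taking a bouquet of $w$ circles and $d=1$ supplies what the earlier argument sought: a class of bounded VC dimension and a problem whose width is the first Betti number.

**Remark 7 (What scaling can change).** Enlarging the class does not lower the width of $S_N$, but it can lower the width of other problems. Rescale the inputs and labels of $P_N$ from Appendix A.1 into $(0,\delta]$. The width is still $N$, and adding the zero function to the class lowers it to $1$. The claim in Li (2026a) that richer classes leave width unchanged thus holds for suitable problems, but not for all.

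### 2.2 Phase Transition Results

Li (2026a) also describes a transition at the budget of $K=w$ cells. For $K\ge w$, with the correct routing given, the usual generalization rate holds. For $K<w$, an error floor follows from the assumption that any cell meeting two of $w$ basins has excess risk at least $\eta(w,K)$. That deduction is already one line: choose a point in each basin, and two of them share a cell. We give a direct proof of the rate, and an exact floor for $S_w$ that needs no such assumption.

A *routing* is a measurable map $c:X\to\{1,\dots,K\}$. For predictors $\mathbf g=(g_1,\dots,g_K)$, put

$$R(\mathbf g)=\mathbb E\,\ell(g_{c(X)}(X),Y),$$

and let $\widehat R_n(\mathbf g)$ be the average loss on $n$ independent samples.

**Proposition 8 (Rate and floor).**

1. *Fix any problem, any loss with values in $[0,1]$, and a routing $c$. Suppose each local class $\mathcal G_k$ has a subset of size at most $M$ whose losses approximate those of every member to within $\varepsilon$, uniformly over pairs $(x,y)$ with $c(x)=k$. Then, for $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
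$$\sup_{\mathbf g\in\mathcal G_1\times\dots\times\mathcal G_K}|R(\mathbf g)-\widehat R_n(\mathbf g)|\le 2\varepsilon+\sqrt{\frac{K\log M+\log(2/\delta')}{2n}} .$$

2. *In Theorem 5 take $\delta<1/2$ and $N=w$, so that $S_w$ has width $w$. Let $1\le K\le w$. Over all covers $U_1,\dots,U_K$, predictors with $\kappa(g_k,U_k)\le\gamma$, and routings with $x\in U_{c(x)}$, the minimum risk is exactly $1-K/w$.*

**Remark 9 (The two regimes).** For $K\ge w$, apply part (1) to the routing that sends each point to the first cell containing it in a minimum cover. The cells need not have balanced probabilities. The source omits the term $2\varepsilon$, but some such term is needed, since $\varepsilon=1$ allows $M=1$ for every class. Part (2) covers every possible output of a learner with $K$ such cells, so its floor holds at every sample size.

## 3. Summary: From Singletons to Separation

The separation of width from VC dimension follows from two problems on a finite set. The identity target forces singleton cells in a class with one function, and the zero target needs one cell in the class of all functions. Spreading the labels apart extends the separation to every infinite compact metric space and gives an exact error floor.

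## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 3

Let the input be uniform on $\{1,\dots,N\}$ with the usual distance. Every subset is open.

**(1) Large width, bounded VC dimension.** Let $P_N$ have label $Y=X$, and let $\mathcal G=\{\mathrm{id}\}$. One function shatters no point, so $\operatorname{VC}(\mathcal G)=0$. On a set with two or more points, $\mathrm{id}$ has modulus $1>\gamma$. On a singleton, it has modulus $0$ and risk $0$. The nonempty contractive sets are therefore exactly the singletons, and the width is $N$.

**(2) Large VC dimension, width one.** Let $Q_N$ have label $Y=0$, and let $\mathcal G_N$ consist of all real functions on $\{1,\dots,N\}$. This class shatters the whole space, so $\operatorname{VC}(\mathcal G_N)=N$. The zero function has modulus $0$ and risk $0$ on the whole space, so the width is $1$. ∎

### A.2 Proof of Theorem 5

Call $x_1,\dots,x_N$ the marked points. We first show:

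$(*)$ *If $\kappa(g,U)\le\gamma$, then $g$ has loss below $1$ at no more than one marked point of $U$.*

Indeed, two such points $x_i\ne x_j$ would give

$$s\le|si-sj|<1+|g(x_i)-g(x_j)|+1\le 2+\operatorname{diam}X=s .$$

Suppose $U$ contains $m\ge1$ marked points. By $(*)$, every $g$ with $\kappa(g,U)\le\gamma$ has conditional risk at least $1-1/m$. A constant equal to one of the $m$ labels attains this value. Hence $U$ is contractive exactly when $1-1/m\le\delta$, that is, when $m\le q$.

Covering the marked points therefore takes at least $\lceil N/q\rceil$ contractive sets. Conversely, divide them into $\lceil N/q\rceil$ nonempty groups of size at most $q$. For each group, delete from $X$ the marked points outside that group. The resulting sets are open and contractive, and they cover $X$. ∎

### A.3 Proof of Corollary 6

Partition $X$ into $d$ nonempty Borel sets, for example $d-1$ singletons and the remainder. Let $\mathcal H_d$ consist of the functions that are constant on each part. A set with one point in each part is shattered, and two points in the same part are not. Thus $\operatorname{VC}(\mathcal H_d)=d$. The class contains the constants, so Theorem 5 gives $w(S_{qw};\mathcal H_d)=w$. ∎

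### A.4 Proof of Proposition 8

**(1) Rate.** Hoeffding's inequality (Hoeffding, 1963) states that an average of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. The approximating subsets yield at most $M^K$ tuples. Choose $t>0$ with $2M^Ke^{-2nt^2}=\delta'$. By the union bound, with probability at least $1-\delta'$, all these tuples satisfy $|R-\widehat R_n|\le t$. Replacing an arbitrary tuple by its approximation changes each of $R$ and $\widehat R_n$ by at most $\varepsilon$. This gives the bound $2\varepsilon+t$.

**(2) Floor.** By $(*)$, each $g_k$ has loss below $1$ at no more than one marked point routed to it. At least $w-K$ marked points thus have loss $1$, so $R\ge1-K/w$. For equality, take $U_k=X$ and $g_k\equiv sk$. Route $x_k$ to cell $k$ for $k\le K$, and all other points to cell $1$. ∎
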